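# Sparsification, Girth, and the Limits of Preconditioning for Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upadhyay (ASIACRYPT 2013) proposed to speed up private sanitizers by sparsifying the input graph first. The privacy argument needs neighboring graphs of high conductance to have neighboring sparsifiers. We ask how close any sparsifier can come to this. Call a randomized sparsifier *σ-stable* if its outputs on neighboring $n$-vertex graphs can be coupled to lie within $\ell_1$ distance $\sigma$, except with probability $n^{-4}$.

For every fixed approximation factor, we prove that a $\sigma$-stable cut sparsifier with $k$ edges must have $\sigma k\ge n\exp(\Omega(\sqrt{\log n}))$. The hard inputs are unweighted expanders. The sparsifier may use unbounded time, new edges and negative weights. So nearly linear size rules out even polylogarithmic stability, although the *expected* distance on these inputs can be made equal to 1. For nonnegative sparsifiers with relative error at most $10^{-3}$ that do not depend on the privacy parameter, we prove a similar bound on the privacy lost in black-box composition.

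We also show that constant stability requires $n^{1+\Omega(1)}$ edges, and that this is qualitatively tight. For every fixed $\gamma>0$ and fixed accuracy, nearly regular expanders with a known degree bound have $O(1)$-stable spectral sparsifiers with $O(n^{1+\gamma})$ signed edges.

**Keywords.** Differential privacy, Graph sparsification, Sensitivity, Girth, Lower bounds.

## 1 Introduction

A sparsifier replaces a dense graph by a sparse one with nearly the same cuts, so that later computations run faster. If the later computation is differentially private (DP), accuracy is not enough. A sanitizer hides a unit change in *its own* input, and the sparsifier may have turned one private edge into a much larger change.

**Motivation of our Problem.** Upadhyay [22] proposed to run the sparsifier of [19] or [20] before a variant of the random projection sanitizer of Blocki et al. [5]. The argument in Section 4.1 of [22] is that, on graphs of high conductance, the sparsifiers of two neighbors differ in one edge with all but negligible probability. That edge is then treated as a unit edge. Remark 1 and the open problems of [22] suggest the same preconditioning for other sanitizers.

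A weaker property would be almost as useful. Suppose that the two sparsifiers are within $\ell_1$ distance $\sigma$, except with probability $\delta$. Then every $\varepsilon$-DP sanitizer remains $(\lceil\sigma\rceil\varepsilon,\delta)$-DP after preconditioning. A polylogarithmic $\sigma$ with nearly linear size would give the proposed reduction at little cost.

Reweighted subgraphs cannot achieve this. A subgraph sparsifier of the complete graph with $k$ edges has edges of weight $\Omega(n^2/k)$, and deleting one of them from the input removes it from the output. This objection disappears once the output may use pairs that are not input edges, as private synthetic graphs do. Indeed, we show that such outputs can be far more stable than $n^2/k$. The question is how much more.

**Our Contributions.** Let $\mathcal G(n,\Delta,\phi)$ be the class of unweighted $n$-vertex graphs with maximum degree at most $\Delta$ and second Laplacian eigenvalue at least $\phi\Delta$. These graphs have conductance at least $\phi/2$. Below, $\delta=n^{-4}$ and $k$ is the expected number of output edges. Each lower bound holds for large $n$ and a suitable $\Delta$, which the sparsifier may know.

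1. For $1/n\le\eta\le10^{-3}$, every $(1\pm\eta)$ cut sparsifier on $\mathcal G(n,\Delta,1/6)$ has
$$\sigma k\ \ge\ n\exp\Big(\Omega\big(\sqrt{\log n\,\log(1/\eta)}\big)\Big).$$
For another choice of $\Delta$, it has $\sigma=\Omega(\min\{n^2/k,1/\eta\})$. So the value $\sigma=1$ used in [22] forces $\Omega(n^2)$ edges once $\eta$ is a small enough constant (Theorem 1, Corollary 1).

2. For every fixed approximation factor $\alpha\ge1$ and $\phi=1/(400\alpha)$, we have $\sigma k\ge n\exp(\Omega(\sqrt{\log n}/\alpha))$. Moreover, constant $\sigma$ forces $k\ge n^{1+\Omega(1)}$ (Theorem 2, Corollary 2). The relation between $\alpha$ and $\phi$ is optimal up to a constant, because factor $4/\phi$ is achievable without reading the input.

3. Avoiding couplings does not rescue the black-box reduction. Take a nonnegative $(1\pm\eta)$ sparsifier of size $n\,\mathrm{polylog}\,n$, with $\eta\le10^{-3}$. If it turns every $\varepsilon$-DP sanitizer into a $(\sigma\varepsilon,\delta)$-DP one, for all $\varepsilon\le1$, then $\sigma\ge\exp(\Omega(\sqrt{\log n}))$ (Theorem 3).

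4. For fixed $\eta,\phi$ and $r$, there is a $(1\pm\eta)$ spectral sparsifier on $\mathcal G(n,\Delta,\phi)$ with $O(n^{1+1/r}\log n)$ edges and constant $\sigma$. Its weights may be negative (Theorem 4).

*Remark 1.* The lower bounds concern the stability step of [22] and the use of sparsifiers as black-box preconditioners. They do not exclude a privacy proof tailored to one sanitizer.

**Overview of our Techniques.** We hide a random angle at every vertex of a graph $B$ with degree $D$ and girth above $2g$. Each edge of $B$ is kept with a probability that favors close angles. A sparsifier must preserve the cuts given by half-circles, so its weight must also favor pairs with close angles.

We trace this correlation back to the input edges by repeated integration by parts. Each application moves one step along a path in $B$ and gains a factor $\rho<1$. For an output pair $uv$, at most one short path from $u$ reaches $v$. Sparsity and stability bound the contribution of all these short paths by $O(\sigma k)$. The remaining paths contribute $O(\rho^g\sigma nD)$. Together they must account for $\Omega(nD)$, and balancing $D$ against $g$ gives the bound.

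For the upper bound, we approximate the adjacency matrix by a polynomial in it that has no linear term. A single edge has little effect on each entry of this polynomial, so its large entries can be sampled stably. We repeat the process on the small entries.

**Related Work.** Private cut release has advanced through [12, 1, 13]. With relative error allowed, nearly linear additive error is now achievable in polynomial time [11], and tight bounds are known in the usual parameter range [17]. Those works bound the additive error of a sanitizer. We study a preprocessing step that has no additive error and no privacy budget.

Stable transformations are due to McSherry [18]. Stable projections onto bounded-degree graphs appear in [6], and a coupling-based sensitivity for randomized algorithms appears in [7]. The closest lower bounds concern the sensitivity and Lipschitz constants of graph algorithms [23, 16, 14, 24]. They measure the expected distance between outputs, which cannot give our results. On our inputs, uniform edge sampling is accurate with high probability and has expected distance exactly 1. We know of no earlier bound growing with $n$ on the stability of sparsifiers that need not be subgraphs.

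Several ingredients have precedents. Hidden vertex labels that are hard to detect without closing a cycle are used in property testing [10]. Trading degree against girth is familiar from distributed lower bounds [15]. Our first integration by parts resembles the fingerprinting lemma [8]. The construction uses entrywise sampling [2] and the additive spectral guarantee of [3]. Matrix polynomials have been used for sparsification [9] and for private release [13].

**Organization of the paper.** Section 2 gives definitions. Section 3 proves the basic lower bound, and Section 4 extends it. Section 5 gives the construction, and Section 6 lists open problems.

## 2 Preliminaries and Basic Definitions

### 2.1 Graph Theory

A *signed graph* $H$ on $[n]$ gives a real weight $h_f$ to each unordered pair $f$. Its edges are the pairs of nonzero weight. We write $\|H\|_1=\sum_f|h_f|$, and $\|H\|_P=\sum_{f\in P}|h_f|$ for a set $P$ of pairs.

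The Laplacian is $L_H=\sum_f h_fL_f$, where $L_f$ is the Laplacian of a unit edge on $f$. We denote its second smallest eigenvalue by $\lambda_2(H)$. The total weight of the pairs with exactly one end in $S$ is $\Phi_H(S)$. The $(S,T)$-cut identity of [22] gives
$$2h_{uv}=\Phi_H(\{u\})+\Phi_H(\{v\})-\Phi_H(\{u,v\}).\tag{1}$$

**Definition 1.** A *sparsifier* on a class $\mathcal C$ of graphs is a randomized map $\mathcal P$ from $\mathcal C$ to signed graphs on the same vertices. It has *size* $k$ if the expected number of output edges is at most $k$ on every input. It is a *$(1\pm\eta)$ sparsifier* if its output $H$ always satisfies $|\Phi_H(S)-\Phi_G(S)|\le\eta\Phi_G(S)$ for all $S$. It has *factor $\alpha$* if it always satisfies $\Phi_G(S)\le\Phi_H(S)\le\alpha\Phi_G(S)$ for all $S$.

On connected inputs, and with $\eta<1$, either guarantee forces an output edge at every vertex. Hence $k\ge n/2$.

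### 2.2 Privacy and Stability

Two weighted graphs are *neighbors* if their $\ell_1$ distance is at most 1. A sanitizer $\mathcal K$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal K(G)\in O]\le e^\varepsilon\Pr[\mathcal K(G')\in O]+\delta$ for all neighbors $G,G'$ and all events $O$. It is $\varepsilon$-DP if $\delta=0$.

**Definition 2.** A sparsifier on $\mathcal C$ is *$(\sigma,\delta)$-stable* if, for all neighbors $G,G'\in\mathcal C$, some coupling $(H,H')$ of its outputs satisfies $\Pr[\|H-H'\|_1>\sigma]\le\delta$. It is *$\sigma$-stable* if this holds with $\delta=n^{-4}$.

The coupling may depend on the pair. Group privacy gives the composition statement in the introduction.

Requiring accuracy on every run loses little. A sparsifier that fails with probability $\nu$ can output $G$ whenever it fails. This adds at most $2\nu$ to $\delta$ and $\nu n^2$ to $k$.

### 2.3 Concentration

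We use three standard bounds for a sum $X=\sum_iX_i$ of independent terms (see [21]). The matrices are symmetric, of dimension at most $n$, and $\|\cdot\|$ is the operator norm.

- **Chernoff.** If $X_i\in[0,R]$ and $\mathbb EX\le t$, then $\Pr[X\ge2t]\le e^{-t/(3R)}$.
- **Matrix Chernoff.** If $0\preceq X_i\preceq RI$ and $\mathbb EX=tI$, then $\Pr[\lambda_{\min}(X)\le t/2]\le ne^{-t/(8R)}$.
- **Matrix Bernstein.** If $\mathbb EX_i=0$, $\|X_i\|\le R$ and $\|\sum_i\mathbb EX_i^2\|\le v$, then $\Pr[\|X\|\ge t]\le2n\exp(-t^2/(2v+2Rt/3))$.

## 3 Lower Bound for Stable Sparsifiers

**Theorem 1.** *Let $n\ge2$, $g\ge1$ and $D$ be integers with $D\ge32\ln n$ and $4D^{2g-1}\le n$. Let $0<\eta\le10^{-3}$. Every $\sigma$-stable $(1\pm\eta)$ sparsifier of size $k$ on $\mathcal G(n,3D,1/6)$ satisfies*
$$\sigma\ \ge\ \frac1{256}\min\Big\{\frac{nD}{k},\ (500\eta)^{-g}\Big\}.$$

### 3.1 The Hard Distribution

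The inputs are subgraphs of a graph of large girth, overlaid with a fixed expander.

**Lemma 1.** *Let $n\ge2$, $32\ln n\le d\le D$ and $4D^{2g-1}\le n$. There are edge-disjoint graphs $B$ and $G_0$ on $[n]$ such that:*

- *$B$ has girth above $2g$, maximum degree at most $D$, and $m\ge nD/8$ edges;*
- *$G_0$ has maximum degree at most $2d$, and $\lambda_2(G_0)\ge d/2$.*

*Proof.* The hypotheses give $n\ge128\ln n$, so $n>800$. Let $B_0$ be edge-maximal among graphs with girth above $2g$ and maximum degree at most $D$. Any two vertices of degree below $D$ are within distance $2g-1$, since otherwise we could join them. So there are at most $2D^{2g-1}\le n/2$ such vertices, and $B_0$ has at least $nD/4$ edges.

Form $G_0$ by including each pair independently with probability $d/n\le1/4$. By the Chernoff bound, the degree condition fails with probability at most $ne^{-d/3}\le1/n$. By the matrix Chernoff bound on $\mathbf 1^\perp$, the eigenvalue condition fails with probability at most $ne^{-d/16}\le1/n$. By Markov's inequality, $G_0$ contains more than half of $B_0$ with probability at most $1/2$. Fix an outcome that avoids all three events, and let $B=B_0\setminus G_0$. ∎

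Let $\mathbb T=\mathbb R/\mathbb Z$, and let $|t|\in[0,1/2]$ be the distance from $t\in\mathbb T$ to 0. A *kernel with parameters $(\mu,\Lambda,\rho)$*, where $\mu>0$ and $\rho\le1$, is an even $\Lambda$-Lipschitz function $\kappa:\mathbb T\to[\mu,1-\mu]$ such that, for some constant $b$,
$$|\kappa(t)-b|\le\rho\min\{\kappa(t),1-\kappa(t)\}\qquad\text{for all }t.\tag{2}$$

> **Input.** The graphs $B,G_0$ of Lemma 1, and a kernel $\kappa$.
> **Output.** An unweighted graph $G_w$.
>
> 1. Draw independent uniform angles $\theta_1,\dots,\theta_n\in\mathbb T$.
> 2. For each edge $e=xy$ of $B$, independently set $w_e=1$ with probability $p_e=\kappa(\theta_x-\theta_y)$, and $w_e=0$ otherwise.
> 3. Output $G_w=G_0\cup\{e\in B:w_e=1\}$.

**Fig. 1.** The Hard Distribution

Let $\psi(t)=\frac12-2|t|$. For uniform $t$, the value $\psi(t)$ is uniform on $[-\frac12,\frac12]$. The primitive $\Psi(t)=\int_0^t\psi$ is periodic and satisfies $|\Psi|\le1/16$. For a map $F$ from $\{0,1\}^B$ to signed graphs, define
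$$\mathrm{Corr}(F)=\mathbb E\sum_{u<v}F_{uv}(w)\,\psi(\theta_u-\theta_v).$$

Cuts determine this quantity. Let $U$ be a uniformly random set of vertices, and let $A$ be the set of vertices whose angles lie in a uniformly random half-circle. Given $\theta$, a pair $uv$ is separated by $U$ with probability $1/2$, and by $A$ with probability $2|\theta_u-\theta_v|$. So for every $H$ and $\theta$,
$$\sum_{u<v}h_{uv}\,\psi(\theta_u-\theta_v)=\mathbb E_U\Phi_H(U)-\mathbb E_A\Phi_H(A).\tag{3}$$

### 3.2 Integration by Parts Along Paths

Let $w^{e\to j}$ be $w$ with coordinate $e$ set to $j$, and let $\partial_eF(w)=F(w^{e\to1})-F(w^{e\to0})$.

Since $B$ has girth above $2g$, two vertices are joined by at most one path of length at most $g$. For $e\in B$, let $P_e$ be the set of pairs $u<v$ for which this path exists and, read from $u$ to $v$, ends with $e$. The sets $P_e$ are pairwise disjoint. Define
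$$\mathrm{Inf}(F)=\sum_{e\in B}\mathbb E\Big[\|\partial_eF(w)\|_{P_e}+2\rho^g\|\partial_eF(w)\|_1\Big].$$

**Lemma 2.** *Every $F$ satisfies $\mathrm{Corr}(F)\le\frac{\Lambda}{16}\mathrm{Inf}(F)$.*

*Proof.* Fix $u<v$, and let $f$ be the multilinear extension of $F_{uv}$. Then $\mathbb E[f(w)\mid\theta]=f(p)$, and $\partial_e$ acts on $f$ as the partial derivative. For a path $\gamma=(v_0=u,v_1,\dots,v_\ell)$ in $B$ with edges $e_1,\dots,e_\ell$, write $\partial_\gamma=\partial_{e_1}\cdots\partial_{e_\ell}$ and
$$T(\gamma)=-\mathbb E\Big[\Psi(\theta_u-\theta_v)\prod_{i<\ell}(p_{e_i}-b)\cdot\kappa'(\theta_{v_{\ell-1}}-\theta_{v_\ell})\cdot(\partial_\gamma f)(p)\Big].$$
Every integration by parts below involves Lipschitz functions on $\mathbb T$, so there are no boundary terms.

*Starting a path.* We have $\psi=\Psi'$ and $\frac{\partial}{\partial\theta_u}f(p)=\sum_{x\sim u}\kappa'(\theta_u-\theta_x)(\partial_{ux}f)(p)$. Integration by parts in $\theta_u$ gives
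$$\mathbb E[f(w)\psi(\theta_u-\theta_v)]=\sum_{x\sim u}T\big((u,x)\big).\tag{4}$$

*Extending a path.* Suppose that $\ell\le g$ and that the last vertex $y=v_\ell$ is not $v$. Only the last two factors in $T(\gamma)$ depend on $\theta_y$, and
$$\kappa'(\theta_{v_{\ell-1}}-\theta_y)=-\frac{\partial}{\partial\theta_y}(p_{e_\ell}-b).$$
Integration by parts in $\theta_y$ therefore gives
$$T(\gamma)=-\sum_{x\sim y}\mathbb E\Big[\Psi(\theta_u-\theta_v)\prod_{i\le\ell}(p_{e_i}-b)\cdot\kappa'(\theta_y-\theta_x)\cdot(\partial_{yx}\partial_\gamma f)(p)\Big].$$
The term $x=v_{\ell-1}$ vanishes because $f$ is multilinear. No other neighbor of $y$ lies on $\gamma$, since that would close a cycle of length at most $g+1\le2g$. Thus $T(\gamma)$ is the sum of $T$ over the paths that extend $\gamma$ by one edge.

Apply this repeatedly to (4), stopping a path when it reaches $v$ or has length $g+1$. At most one stopped path has length at most $g$. If it exists and ends with $e$, then $uv\in P_e$. For each $e$, at most two stopped paths of length $g+1$ end with $e$, because such a path is determined by which end of $e$ is $v_g$.

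*Bounding a term.* Let
$$\xi_e=\frac{(p_e-b)(w_e-p_e)}{p_e(1-p_e)}.$$
By (2), $|\xi_e|\le\rho$. For any multilinear $q$, averaging $\xi_eq(w)$ over $w_e$ gives $(p_e-b)\partial_eq(w)$. The bits are independent given $\theta$, so
$$\prod_{i<\ell}(p_{e_i}-b)\cdot(\partial_\gamma f)(p)=\mathbb E\Big[\prod_{i<\ell}\xi_{e_i}\cdot\partial_{e_\ell}f(w)\ \Big|\ \theta\Big].$$
Hence $|T(\gamma)|\le\frac\Lambda{16}\rho^{\ell-1}\,\mathbb E|\partial_{e_\ell}f(w)|$. Summing over the stopped paths,
$$\mathbb E[F_{uv}(w)\psi(\theta_u-\theta_v)]\le\frac\Lambda{16}\sum_{e\in B}\big(\mathbf 1[uv\in P_e]+2\rho^g\big)\,\mathbb E|\partial_eF_{uv}(w)|.$$
Summing over $u<v$ completes the proof. ∎

### 3.3 Using Sparsity and Stability

Given a sparsifier $\mathcal P$ on $\mathcal C$, let $H(w)=\mathcal P(G_w)$ if $G_w\in\mathcal C$, and $H(w)=0$ otherwise. From now on, $F(w)$ is the mean of $H(w)$ over the coins of $\mathcal P$.

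Let $\pi_e(w)$ be the probability that $H(w)$ has an edge in $P_e$. The sets $P_e$ are disjoint, so $\sum_e\pi_e(w)\le k$. Given $\theta$ and the other bits, each value of $w_e$ has probability at least $\mu$. So every function $q\ge0$ satisfies
$$\mathbb E\big[q(w^{e\to0})+q(w^{e\to1})\big]\le\mathbb E[q(w)]/\mu.\tag{5}$$

Call $w$ *good* if $G_w\in\mathcal C$ and this remains true after flipping any one bit.

**Lemma 3.** *Suppose that $\mathcal P$ is $\sigma$-stable, has size $k$, and always satisfies $0\le\Phi_H\le\alpha\Phi_G$. If $w$ is good with probability at least $1-n^{-4}$, then*
$$\mathrm{Inf}(F)\le\sigma k/\mu+2\rho^g\sigma m+6\alpha m/n.$$

*Proof.* By (1), every output weight has absolute value at most $\alpha n$. So any two outputs are within distance $\alpha n^3$.

Fix a good $w$ and an edge $e$, and couple $H(w^{e\to0})$ with $H(w^{e\to1})$ as in Definition 2. Their difference vanishes on $P_e$ unless one of them has an edge there. Hence
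$$\|\partial_eF(w)\|_1\le\sigma+\frac\alpha n,\qquad\|\partial_eF(w)\|_{P_e}\le\sigma\big(\pi_e(w^{e\to0})+\pi_e(w^{e\to1})\big)+\frac\alpha n.$$
The vectors $w$ that are not good add at most $\alpha/n$ to each expectation. Now sum over $e$ and apply (5) to $\pi_e$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $d=D$. Adding edges cannot decrease $\lambda_2$, so every $G_w$ lies in $\mathcal G(n,3D,1/6)$. Also, $G_w$ has at most $nD+m\le9m$ edges.

Let $\beta=250\eta\le1/4$ and $\kappa=\frac12+\beta\psi$. With $b=1/2$, this is a kernel with parameters $\mu=1/4$, $\Lambda=2\beta$ and $\rho=2\beta=500\eta$. Since $\int\psi=0$ and $\int\kappa\psi=\beta/12$, equation (3) gives
$$\mathbb E\Phi_{G_w}(U)-\mathbb E\Phi_{G_w}(A)=\beta m/12.$$
The first expectation is at most $9m/2$, and therefore so is the second. By (3) and the accuracy of $\mathcal P$,
$$\mathrm{Corr}(F)\ge\beta m/12-9\eta m\ge\beta m/24.$$
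Lemma 2 now yields
$$\mathrm{Inf}(F)\ge m/3.\tag{6}$$

Apply Lemma 3 with $\alpha=2$. Since $n>800$, we get $\frac14\le4\sigma k/m+2\rho^g\sigma$. One of the two terms is at least $1/8$. The theorem follows from $m\ge nD/8$. ∎

**Corollary 1.** *Let $n$ be large and $1/n\le\eta\le10^{-3}$. For each of the following bounds, there is a $\Delta$ such that every $\sigma$-stable $(1\pm\eta)$ sparsifier of size $k$ on $\mathcal G(n,\Delta,1/6)$ satisfies it:*
$$\sigma=\Omega\big(\min\{n^2/k,\,1/\eta\}\big),\qquad\sigma k\ge n\exp\Big(\Omega\big(\sqrt{\log n\,\log(1/\eta)}\big)\Big).$$

*Proof.* For the first bound, take $g=1$ and $D=\lfloor n/4\rfloor$. For the second, let $a=\ln(1/(500\eta))$, which lies in $[\ln2,\ln n]$, and put
$$r=\sqrt{(\ln n)/a},\qquad g=\lceil r\rceil,\qquad D=\lfloor n^{1/(4r)}\rfloor=\Big\lfloor e^{\sqrt{a\ln n}/4}\Big\rfloor.\tag{7}$$
Then $2g-1\le3r$, so $D^{2g-1}\le n^{3/4}$ and Theorem 1 applies for large $n$. Also $e^{ag}\ge D\ge nD/(2k)$. Hence $\sigma k\ge nD/512$. ∎

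## 4 Extensions of the Lower Bound

### 4.1 Arbitrary Approximation Factors

On $\mathcal G(n,\Delta,\phi)$, factor $4/\phi$ costs nothing. The nonzero Laplacian eigenvalues of every input lie in $[\phi\Delta,2\Delta]$. Sparsifying the complete graph [4] gives a fixed graph with $O(n)$ edges whose $n-1$ nonzero eigenvalues lie in $[2\Delta,4\Delta]$. Outputting this graph is $0$-stable. The next theorem shows that a large enough constant improvement of this factor is already expensive.

**Theorem 2.** *Let $\alpha\ge1$ and $s=1/(100\alpha)$. Let $n\ge2$, $g\ge1$ and $D$ be integers with $D\ge10^6\alpha^3\ln n$ and $4D^{2g-1}\le n$. Every $\sigma$-stable sparsifier of factor $\alpha$ and size $k$ on $\mathcal G(n,2sD,s/4)$ satisfies*
$$\sigma\ \ge\ \frac{s^4}{32}\min\Big\{\frac{nD}k,\ (1+s^2)^g\Big\}.$$

*Proof.* Apply Lemma 1 with $d=s^2D$, so that $G_0$ has at most $nd\le8s^2m$ edges. Let
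$$\kappa(t)=\frac{s^2}4+\frac14\max\Big\{0,\,1-\frac{|t|}s\Big\}.$$
This function is at most $1/2$. With $b=s^2/4$, it is a kernel with parameters $\mu=s^2/4$, $\Lambda=1/(4s)$ and $\rho=1/(1+s^2)$. Direct integration gives
$$\int\kappa=\frac{s+s^2}4,\qquad\int2|t|\,\kappa(t)\,dt=\frac{s^2}8+\frac{s^2}6.$$

*The inputs lie in the class.* Given $\theta_u$ alone, the bits on the edges at $u$ are independent, each with mean at most $s/2$. So, except with probability $ne^{-sD/6}\le n^{-4}$, every vertex has at most $sD$ chosen edges. In that case all degrees are at most $sD+1+2s^2D\le2sD$, even after one bit is flipped. Since $\lambda_2(G_0)\ge(s/4)(2sD)$, the vector $w$ is then good.

*The correlation is large.* We have $\mathbb E\Phi_{G_w}(U)\ge sm/8$ and
$$\mathbb E\Phi_{G_w}(A)\le4s^2m+\big(\tfrac18+\tfrac16\big)s^2m\le5s^2m.$$
When $G_w$ is in the class, the right side of (3) for $H(w)$ is at least $\mathbb E_U\Phi_{G_w}(U)-\alpha\,\mathbb E_A\Phi_{G_w}(A)$. Otherwise it is zero, while this expression is at most $n^2$. Therefore
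$$\mathrm{Corr}(F)\ge sm/8-5\alpha s^2m-n^{-2}\ge sm/16.$$

Lemmas 2 and 3 now give
$$4s^2\le\frac{4\sigma k}{s^2m}+2\rho^g\sigma+\frac{6\alpha}n.$$
The last term is at most $2s^2$, because $n\ge D$. So one of the other two terms is at least $s^2$, which proves the theorem. ∎

**Corollary 2.** *Fix $\alpha\ge1$, let $\phi=1/(400\alpha)$, and let $n$ be large. There is a $\Delta$ for which every $\sigma$-stable sparsifier of factor $\alpha$ and size $k$ on $\mathcal G(n,\Delta,\phi)$ has $\sigma k\ge n\exp(\Omega(\sqrt{\log n}/\alpha))$. For each fixed $\sigma$, there is also a $\Delta$ for which $k=\Omega(n^{1+\gamma})$, where $\gamma>0$ depends only on $\alpha$ and $\sigma$.*

*Proof.* For the first claim, use (7) with $a=\ln(1+s^2)\ge s^2/2$. Theorem 2 gives $\sigma k\ge s^4nD/64$. For the second, choose a constant $g$ with $s^4(1+s^2)^g>32\sigma$, and take $D=\lfloor(n/4)^{1/(2g-1)}\rfloor$. ∎

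### 4.2 Privacy Loss of a Black-Box Preconditioner

Stability is a sufficient condition for composition. We now assume only that composition works.

**Theorem 3.** *Let $n,g,D,\eta$ be as in Theorem 1, and let $\sigma\ge1$. Let $\mathcal P$ be a $(1\pm\eta)$ sparsifier of size $k$ on $\mathcal G(n,3D,1/6)$ with nonnegative weights. Suppose that $\mathcal K\circ\mathcal P$ is $(\sigma\varepsilon,n^{-4})$-DP on this class for every $\varepsilon\in(0,1]$ and every $\varepsilon$-DP sanitizer $\mathcal K$ that outputs one bit. Then*
$$\sigma\ln(2\sigma)=\Omega\big(\min\{nD/k,\ (500\eta)^{-g}\}\big).$$

With the parameters (7) for $\eta=10^{-3}$, this gives item 3 of the introduction.

*Proof.* We may assume $\sigma\le n$, since $nD/k\le n$. Use the distribution from the proof of Theorem 1. Inequality (6) still holds, because it used only accuracy. Summing the singleton cuts shows that every output has total weight at most $W=10m$, and $n\le W\le5n^2$.

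Fix neighbors of the form $G_{w^{e\to0}}$ and $G_{w^{e\to1}}$, in either order, and a set $R$ of pairs. Let $Y$ and $Y'$ be the weights that their outputs place on $R$.

Let $a\ge\sigma$, and let $q$ be a positive function on $[0,\infty)$ with $0\le q'\le\min\{1,q/a\}$. Put $Z=q(W)+a$. Consider the sanitizer that computes the weight $y$ on $R$ and outputs 1 with probability $q(\min\{y,W\})/Z$. The logarithms of both output probabilities are $(1/a)$-Lipschitz in $y$, so it is $(1/a)$-DP. The hypothesis and $e^{\sigma/a}\le1+2\sigma/a$ give
$$\mathbb Eq(Y)\le(1+2\sigma/a)\,\mathbb Eq(Y')+Zn^{-4}.\tag{8}$$

*The whole graph.* Take $a=W$ and $q(y)=y+W$. Then (8) gives $\mathbb EY-\mathbb EY'\le5\sigma$. Apply this to the pairs on which $\partial_eF(w)$ is positive. Then exchange the neighbors and apply it to the pairs on which it is negative. We obtain $\|\partial_eF(w)\|_1\le10\sigma$.

*The sets $P_e$.* Take $a=1000\sigma$ and $y_0=2a\ln a$, and let
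$$q(y)=\begin{cases}a\,e^{(y-y_0)/a}&y\le y_0,\\ a+y-y_0&y\ge y_0.\end{cases}$$
Then $y-y_0\mathbf 1[y>0]\le q(y)\le y+1/a$. Also $Z\le5n^2+1001n$. So (8) gives
$$\mathbb EY-\mathbb EY'\le y_0\Pr[Y>0]+\frac{\mathbb EY'}{500}+\frac1{200}.$$
Splitting $P_e$ by sign as before,
$$\|\partial_eF(w)\|_{P_e}\le\frac1{100}+\sum_{j\in\{0,1\}}\Big(y_0\,\pi_e(w^{e\to j})+\frac{\|F(w^{e\to j})\|_{P_e}}{500}\Big).$$
By (5) and the disjointness of the sets $P_e$, the expected sum over $e$ is at most
$$m/100+4y_0k+4W/500\le4y_0k+m/10.$$

Substituting both estimates in (6) gives $\frac15\le4y_0k/m+20\rho^g\sigma$. Since $y_0=O(\sigma\ln(2\sigma))$, the theorem follows. ∎

### 4.3 Comparison of the Bounds

Table 1 collects the results for the classes $\mathcal G(n,\Delta,\phi)$, with constant parameters and the worst $\Delta$.

| Sparsifier | Accuracy | Size | Distance between outputs |
|---|---|---|---|
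| Uniform sampling | $1\pm\eta$ w.h.p. | $O(n\log n)$ | 1, in expectation only |
| Fixed expander | factor $4/\phi$ | $O(n)$ | $\sigma=0$ |
| Any (Corollary 1, $\phi=1/6$) | $1\pm\eta$, $\eta\le10^{-3}$ | $n\,\mathrm{polylog}\,n$ | $\sigma\ge e^{\Omega(\sqrt{\log n\log(1/\eta)})}$ |
| Any (Corollary 2, $\phi\le1/400$) | factor $1/(400\phi)$ | $n\,\mathrm{polylog}\,n$ | $\sigma\ge e^{\Omega(\phi\sqrt{\log n})}$ |
| Theorem 4 (signed weights) | $1\pm\eta$ | $O(n^{1+1/r}\log n)$ | $\sigma=O(1)$ |

**Table 1.** Size, accuracy and stability of sparsifiers.

## 5 A Sparsifier With Constant Stability

Corollary 2 says that constant stability costs a polynomial factor in size. We now show that an arbitrarily small polynomial factor suffices when signed weights are allowed.

**Theorem 4.** *Fix $\eta\in(0,1)$, an integer $r\ge1$ and $c\ge4$. There is a constant $\sigma=\sigma(\eta,r)$ such that the following holds for all large $n$ and every $\Delta\ge1$. On graphs of maximum degree at most $\Delta$, the algorithm in Figure 2 is $(\sigma,n^{-c})$-stable, has size $O(n^{1+1/r}\log n)$, and outputs a signed graph $H$ with $\|L_H-L_G\|\le\eta\Delta$. It uses polynomially many arithmetic operations.*

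Both Laplacians vanish on $\mathbf 1$. So on $\mathcal G(n,\Delta,\phi)$, running the algorithm with accuracy $\eta\phi$ gives $(1-\eta)L_G\preceq L_H\preceq(1+\eta)L_G$.

For a matrix $T$, let $|T|_{\max}$ be its largest absolute entry, $|T|_{\rm row}$ its largest absolute row sum, and $|T|_1$ the sum of its absolute entries. For symmetric $T$ we have $\|T\|\le|T|_{\rm row}$.

If $T$ is a symmetric matrix that depends on the input, write $\nabla T=T(G)-T(G')$ for neighbors $G,G'$. For $C,N\ge1$, call $T$ *$(C,N)$-flat* if it always satisfies
$$|T|_{\rm row}\le C,\qquad|T|_{\max}\le C/N,\qquad|\nabla T|_1\le C/\Delta.$$
Call it *$(C,N)$-smooth* if also $|\nabla T|_{\max}\le C/(\Delta N)$. This last condition is what makes sampling at a rate near $1/N$ stable.

**Lemma 4.** *For all $C\ge1$ and $\zeta>0$, there are a polynomial $q$ and a constant $C'\ge1$ with the following property. If $T$ is $(C,N)$-flat, then $q(T)$ is $(C',N)$-smooth and $\|q(T)-T\|\le\zeta$.*

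*Proof.* Let $q(x)=x-x(1-x^2/C^2)^\nu$ with $\nu=\lceil C^2/\zeta^2\rceil$. On $[-C,C]$ we have
$$|q(x)-x|\le|x|e^{-\nu x^2/C^2}\le C/\sqrt\nu\le\zeta.$$
Every monomial of $q$ has degree $t\ge3$. So it suffices to show that $T^t$ is $(tC^t,N)$-smooth.

The bounds $|T^t|_{\rm row}\le C^t$ and $|T^t|_{\max}\le C^t/N$ hold for every positive power. Next,
$$\nabla(T^t)=\sum_{i=0}^{t-1}T(G)^i\,(\nabla T)\,T(G')^{t-1-i}.$$
For symmetric $V,V'$ and any $E$,
$$|VEV'|_1\le|V|_{\rm row}|E|_1|V'|_{\rm row},\qquad|VEV'|_{\max}\le|V|_{\max}|E|_1|V'|_{\max}.$$
The first inequality gives $|\nabla(T^t)|_1\le tC^t/\Delta$. In every summand, at least one outer factor is a positive power. So the second gives $|\nabla(T^t)|_{\max}\le tC^t/(\Delta N)$. ∎

Put $\zeta=\eta/(2r+4)$ and $C_0=2$. For $j=0,\dots,r$, let $q_j$ and $C_{j+1}$ be the polynomial and the constant that Lemma 4 gives for $C_j$ and $\zeta$.

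> **Input.** A graph $G$ with adjacency matrix $A_G$, the degree bound $\Delta$, and parameters $\eta,r,c$.
> **Output.** A signed graph $H$.
>
> 1. Set $K=n^{1/r}$ and $T_0=X=A_G/\Delta$.
> 2. For $j=0,\dots,r$, obtain $T_{j+1}$ by clipping each entry of $q_j(T_j)$ to $[-K^{-j-1},K^{-j-1}]$. Set $M_j=q_j(T_j)-T_{j+1}$.
> 3. Let $E=X-\sum_jM_j$ and $J=\mathbf 1\mathbf 1^T/n$. Add $EJ+JE-JEJ$ to $M_r$.
> 4. Let $p_j=\min\{1,\tau K^{-j}\ln n\}$, where $\tau=\tau(\eta,r,c)$ is a large constant. For every $j$ and every pair $f$, draw an independent bit $z_{j,f}$ with mean $p_j$.
> 5. Set $h_f=\Delta\sum_jz_{j,f}(M_j)_f/p_j$. Output $H$ if $\|L_H-L_G\|\le\eta\Delta$, and $G$ otherwise.

**Fig. 2.** The Stable Sparsifier

*Proof of Theorem 4.* Throughout, $C$ denotes a large constant that depends only on $\eta$ and $r$.

*The decomposition.* The matrix $T_0$ is $(2,1)$-flat. Suppose that $T_j$ is $(C_j,K^j)$-flat. Then $q_j(T_j)$ is $(C_{j+1},K^j)$-smooth by Lemma 4. Clipping an entry and taking the excess are both 1-Lipschitz, and neither increases absolute values. So $T_{j+1}$ is $(C_{j+1},K^{j+1})$-flat and $M_j$ is $(C_{j+1},K^j)$-smooth.

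A nonzero entry of $M_j$ comes from an entry of $q_j(T_j)$ with absolute value above $K^{-j-1}$. Hence each row of $M_j$ has at most $C_{j+1}K^{j+1}$ nonzero entries.

In step 3 we have $E=T_{r+1}+\sum_j(T_j-q_j(T_j))$. For large $n$, $\|T_{r+1}\|\le nK^{-r-1}=1/K\le\zeta$. Therefore $\|E\|\le(r+2)\zeta=\eta/2$.

*The degree correction.* Let $y=E\mathbf 1$. By the bounds above, $\|y\|_\infty=O(1)$ and $\|\nabla y\|_1=O(1/\Delta)$. The matrix added in step 3 has entries
$$\frac{y_u+y_v}n-\frac{\sum_xy_x}{n^2},$$
so it is $(O(1),n)$-smooth. Since $K^r=n$, after step 3 every $M_j$ is $(C,K^j)$-smooth and has at most $CK^{j+1}$ nonzero entries per row.

Let $M=\sum_jM_j$ after step 3. Then $X-M=(I-J)E(I-J)$, so $M$ and $X$ have equal row sums. Consequently
$$\Big\|\sum_fM_fL_f-L_G/\Delta\Big\|=\|X-M\|\le\eta/2.$$

*Accuracy.* Let $H$ be the graph computed in step 5, before the test. Then
$$L_H/\Delta-\sum_fM_fL_f=\sum_{j,f}(z_{j,f}/p_j-1)(M_j)_fL_f.$$
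The terms are independent and centered, and those with $p_j=1$ vanish. For the others, $|(M_j)_f|/p_j\le C/(\tau\ln n)$, so each has norm at most $2C/(\tau\ln n)$. Since $L_f^2=2L_f$, the sum of their second moments has norm at most
$$\frac{2C}{\tau\ln n}\Big\|\sum_{j,f}|(M_j)_f|\,L_f\Big\|\le\frac{4(r+1)C^2}{\tau\ln n}.$$
For large $\tau$, the matrix Bernstein bound shows that the sum has norm at most $\eta/2$, except with probability $n^{-c}/3$. So the test fails with at most this probability. The final output is accurate in either case.

*Size.* The expected number of output edges is at most
$$n^{2-c}+\sum_jnCK^{j+1}p_j=O(nK\log n).$$

*Stability.* Use the same bits for $G$ and $G'$. If both runs pass the test, then
$$\|H-H'\|_1\le\sum_{j,f}z_{j,f}\,\Delta\,|(\nabla M_j)_f|/p_j.$$
The right side has mean at most $(r+1)C$. The terms with $p_j=1$ are deterministic, so they total at most $(r+1)C$. By smoothness, every other term lies in $[0,C/(\tau\ln n)]$. By the Chernoff bound, these terms total more than $2(r+1)C$ with probability at most $n^{-(r+1)\tau/3}\le n^{-c}/3$.

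Adding the failure probabilities of the two tests, the algorithm is $(3(r+1)C,\,n^{-c})$-stable. All the polynomials have constant degree, which gives the bound on the number of operations. ∎

## 6 Open Problems

On expanders, our results determine when constant stability is possible with signed weights, but they do not give the rate. For size about $n^{1+1/r}$ and $\eta\le10^{-3}$, Theorem 1 requires $\sigma\ge(1/\eta)^{\Omega(r)}$ when $r$ is large. The constant in Theorem 4 is a tower of height $O(r)$. We do not know whether $\sigma$ and $k/n$ can both be $\exp(O(\sqrt{\log n}))$.

Theorem 4 uses negative weights, and its guarantee is multiplicative only when the spectral gap is comparable to the maximum degree. Removing both restrictions would give a preconditioner for all graphs and for sanitizers that require nonnegative input.

Finally, the Gaussian mechanism needs only a small $\ell_2$ distance between neighboring inputs. Our argument does not exclude sparsifiers of nearly linear size that are stable in this weaker sense.
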